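# A square-root law for the inner tolerance of flexible GMRES with block preconditioners for stabilized saddle point problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study flexible GMRES, in exact arithmetic, when a fixed preconditioner is applied by an arbitrary inner iteration that leaves a relative residual $\delta_j$ at outer step $j$. For any nonsingular matrix and preconditioner, we show that the condition $\sum\delta_j^2<1$ excludes breakdown and preserves the rate in the resolvent bound for exact GMRES. No assumption on the field of values is needed, and the constant $1$ cannot be increased.

For stabilized saddle point problems whose preconditioned Schur complement has spectrum in $[1/\kappa,1]$, we obtain bounds in the natural norm with constants independent of $\kappa$. With a block triangular preconditioner, the largest fixed tolerance that guarantees a residual reduction $\varepsilon$ is asymptotically $k^{-1/2}$, where $k\sim\frac12\sqrt\kappa\log(1/\varepsilon)$ is the Chebyshev iteration count. This holds as $\kappa\to\infty$ with $\log\kappa\ll\log(1/\varepsilon)\ll\sqrt\kappa$. The last restriction is unnecessary if the $(2,2)$-block of the preconditioner is negative definite. In that case, for each fixed $\kappa\ge2$, a fixed tolerance $\delta$ has worst-case attainable accuracy $\exp(-\Theta(\delta^{-2}))$ as $\delta\to0$.

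**Keywords:** flexible GMRES; inner–outer iterations; saddle point problems; preconditioning.

**AMS Subject Classification:** 65F10, 65F08.

## 1 Introduction

We are concerned with linear systems whose coefficient matrix is

$$\mathcal A=\begin{pmatrix}A&B\\-B^T&C\end{pmatrix},\tag{1}$$

where $A$ is symmetric positive definite, $C$ is symmetric positive semidefinite, and $S=C+B^TA^{-1}B$ is positive definite. Such systems come, for example, from stabilized finite element methods [2, 5].

Given a symmetric positive definite $M$, Beik, Benzi and Azizi Chaparpordi [1] studied the preconditioners

$$\mathcal P_{GJ}=\begin{pmatrix}A&0\\0&sM\end{pmatrix},\quad \mathcal P_{BGGS}=\begin{pmatrix}A&B\\0&sM\end{pmatrix},\quad \mathcal P_{FGGS}=\begin{pmatrix}A&0\\-B^T&sM\end{pmatrix}\tag{2}$$

with $s=1$, and also examined the sign $s=-1$. Their best results were obtained with the flexible GMRES (FGMRES) method [15], the subsystems being solved by preconditioned conjugate gradients (PCG) to a tolerance of $10^{-2}$. They point out that their theory does not cover this algorithm, although its conclusions seem to remain nearly valid [1, Remark 3.6]. This raises the question of how accurate the inner solves must be.

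Block preconditioners with fixed linear approximations of the blocks have been widely analyzed; see, e.g., [12, 14, 17]. Those results do not apply to an inner iteration, which changes from step to step. For variable preconditioning, Golub and Ye [8] and Notay [13] treated the conjugate gradient method. Simoncini and Szyld [18] developed a general theory of inexact Krylov methods, whose main object is the gap between true and computed residuals.

The closest work is that of Güttel and Nyman [9, 10]. In [10] they prove an Elman-type bound, which gives geometric convergence of FGMRES for a sufficiently small fixed tolerance. Bounds of Elman type need a field of values that omits the origin, and they do not reproduce the Chebyshev rate. They cannot apply to (2) with $s=-1$, where the preconditioned matrix has eigenvalues of both signs.

One may also regard an inexact run as exact GMRES for a perturbed matrix [7, 18] and use perturbation bounds such as those of [16]. After $k$ steps with tolerance $\delta$, the perturbation can have norm $\delta\sqrt k$, and the resulting rate deteriorates as this number grows.

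We start from the same perturbed matrix, but use the fact that $\delta\sqrt k$ also bounds the *Frobenius* norm of the perturbation. We show that, while this norm stays below one, the inner errors cost a factor in front of the bound and nothing in the rate. The resolvent is treated as a meromorphic function, as in Hyvönen and Nevanlinna [11], and its poles are cancelled by Carleman's regularized determinant [4]. We then make the estimate uniform in the condition number and construct systems on which FGMRES fails just beyond the range covered. In the regimes specified in Corollary 4.4, a tolerance $\delta$ is therefore worth $\delta^{-2}$ steps at the exact rate, and no more.

We now recall the method. Let $\mathcal A$ and $\mathcal P$ be nonsingular, let $r_0$ be the initial residual, and put $v_1=r_0/\|r_0\|$. At step $j$ an inner solver returns $z_j\approx\mathcal P^{-1}v_j$, and $\mathcal Az_j$ is orthonormalized against $v_1,\dots,v_j$ to give $v_{j+1}$. The residual $r_j$ is the shortest vector in $r_0+\operatorname{span}\{\mathcal Az_1,\dots,\mathcal Az_j\}$. The process stops if $\mathcal Az_j\in\operatorname{span}\{v_1,\dots,v_j\}$, and then we set $r_k=r_j$ for $k>j$. A stop with $r_j\ne0$ is a *breakdown*. We write

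$$\delta_j=\|v_j-\mathcal Pz_j\|,\qquad \tau_k=\sum_{j\le k}\delta_j^2,\tag{3}$$

where the sum is over the steps performed. Arithmetic is exact throughout.

Section 2 contains the convergence analysis for general matrices. Section 3 applies it to (2). Section 4 gives the lower bounds and the square-root law, and Section 5 concludes.

**Notation.** Adjoints, operator norms and the Frobenius norm $\|\cdot\|_F$ refer to the inner product used by FGMRES. The spectrum is denoted by $\sigma(\cdot)$ and the adjugate by $\operatorname{adj}$. We put

$$T=\mathcal A\mathcal P^{-1},\qquad X(z)=(T-zI)^{-1}T=I+z(T-zI)^{-1},\qquad \rho_\kappa=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}.$$

The letter $K$ denotes positive constants that may change from line to line.

## 2 FGMRES with square-summable tolerances and its convergence analysis

In this section $\mathcal A$ and $\mathcal P$ are arbitrary nonsingular matrices, and the inner product is arbitrary.

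### 2.1 A general bound

We first recall two classical inequalities for the regularized determinant. The first is Carleman's [4, Section XI.6].

**Lemma 2.1.** *For every square matrix $F$,*

$$\|e^{-\operatorname{tr}F}\operatorname{adj}(I+F)\|\le e^{(1+\|F\|_F^2)/2}.$$

*If $\|F\|_F\le t<1$, then $|e^{-\operatorname{tr}F}\det(I+F)|\ge(1-t)e^t$.*

*Proof.* Let $\sigma_1\ge\dots\ge\sigma_N$ be the singular values of $I+F$. Since $x\le e^{x-1}$,

$$\|\operatorname{adj}(I+F)\|^2=\prod_{i<N}\sigma_i^2\le e^{\|I+F\|_F^2-N+1}=e^{2\operatorname{Re}\operatorname{tr}F+\|F\|_F^2+1}.$$

For the second claim, the eigenvalues $\mu_i$ of $F$ satisfy $\sum|\mu_i|^2\le t^2$. Hence

$$\sum_i\log|(1+\mu_i)e^{-\mu_i}|\ge-\sum_{p\ge2}\frac1p\sum_i|\mu_i|^p\ge-\sum_{p\ge2}\frac{t^p}{p}=t+\log(1-t).\qquad\square$$

The next lemma represents the FGMRES residual by a function whose singularities lie only at the eigenvalues of the *exactly* preconditioned matrix.

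**Lemma 2.2.** *Let $\tau=\tau_k<1$. Then no breakdown occurs in the first $k$ steps. Moreover, there is a function $\Theta$, analytic on $\mathbb C\setminus\sigma(T)$, such that $\Theta(z)=O(z^{-k-1})$ at infinity and*

$$|\Theta(0)|\ge(1-\sqrt\tau)\frac{\|r_k\|}{\|r_0\|},\qquad |\Theta(z)|\le\sqrt e\,\|X(z)\|\,e^{\tau\|X(z)\|^2/2}.\tag{4}$$

*Proof.* Put $F=\sum_{j\le k}(\mathcal Pz_j-v_j)v_j^*$ and $\widetilde T=T(I+F)$. The $v_j$ are orthonormal, so $\|F\|_F^2=\tau$ and $\widetilde Tv_j=\mathcal Az_j$. In particular, $\widetilde T$ is nonsingular. If the process stops at a step $j\le k$, then $\widetilde T$ maps $\operatorname{span}\{v_1,\dots,v_j\}$ onto itself, and so $r_j=0$.

If $r_k=0$, take $\Theta=0$. Otherwise let $w=r_k/\|r_k\|$. By induction, $\widetilde T^{\,i}v_1\in\operatorname{span}\{\mathcal Az_1,\dots,\mathcal Az_i\}$ for $1\le i\le k$. The minimal residual property gives

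$$w^*v_1=\|r_k\|/\|r_0\|,\qquad w^*\widetilde T^{\,i}v_1=0\quad(1\le i\le k).\tag{5}$$

With $X=X(z)$, define

$$\Theta(z)=\frac{e^{-\operatorname{tr}(XF)}}{1+\sqrt\tau}\;w^*\operatorname{adj}(I+XF)\,X(I+F)v_1 .$$

This function is analytic off $\sigma(T)$. The upper bound in (4) follows from Lemma 2.1 and $\|XF\|_F^2\le\tau\|X\|^2$. Since $X(0)=I$,

$$\Theta(0)=\frac{e^{-\operatorname{tr}F}\det(I+F)}{1+\sqrt\tau}\,w^*v_1,$$

and the lower bound follows from Lemma 2.1 and $e^{\sqrt\tau}\ge1+\sqrt\tau$.

Finally, $\widetilde T-zI=(T-zI)(I+XF)$, and $X(z)\to0$ as $z\to\infty$. For large $z$, therefore, $\Theta(z)$ is a bounded multiple of

$$w^*(\widetilde T-zI)^{-1}\widetilde Tv_1=-\sum_{i\ge1}z^{-i}w^*\widetilde T^{\,i}v_1 .$$

By (5), this is $O(z^{-k-1})$. $\square$

For a compact set $E\not\ni0$, let $m_j(E)$ be the minimum of $\max_E|p|$ over polynomials of degree at most $j$ with $p(0)=1$. The convergence factor of $E$ is $\rho(E)=\lim_j m_j(E)^{1/j}$. It is the rate in the usual resolvent bound for exact GMRES [19].

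**Theorem 2.3.** *Let $E\supset\sigma(T)$ be compact, with $0\notin E$ and $R=\sup_{z\notin E}\|X(z)\|<\infty$. If $\tau_k<1$, then for any inner solver*

$$\frac{\|r_k\|}{\|r_0\|}\le\frac{\sqrt e\,R\,e^{\tau_kR^2/2}}{1-\sqrt{\tau_k}}\;\rho(E)^{k+1}.\tag{6}$$

*Proof.* Since $R$ is finite, $\sigma(T)$ lies in the interior of $E$. If $\deg p\le i(k+1)$, then $p\,\Theta^i$ is analytic outside $E$, including at infinity. The maximum principle gives

$$|\Theta(0)|^i\le m_{i(k+1)}(E)\,\sup_{z\notin E}|\Theta(z)|^i .$$

Take $i$th roots, let $i\to\infty$, and use (4). $\square$

**Remark 2.4.** The condition $\tau_k<1$ involves no information about the problem. A fixed tolerance $\delta_j\le10^{-2}$ satisfies it for all $k<10^4$. The schedule $\delta_j\le\big(2\sqrt{j+1}\,\log(j+1)\big)^{-1}$ gives $\tau_k<2/3$ for every $k$.

If $T$ is normal, we may take for $E$ the union of the discs $|z-\lambda|\le|\lambda|/R$, $\lambda\in\sigma(T)$, for any $R>1$. In this sense eigenvalue clusters of the exactly preconditioned matrix continue to govern the inexact method.

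### 2.2 A bound that is uniform in the condition number

When eigenvalues approach the origin, a fixed $R$ in (6) no longer gives the right rate. We therefore consider sets

$$E=[a,1]\cup E_1,\qquad 0<a\le\tfrac12,\tag{7}$$

where $E_1$ does not depend on $a$. It is either empty, or a compact convex set that has more than one point and omits $0$. Let $g_E$ be the Green function of the complement of $E$ with pole at infinity. Recall that $e^{-g_{[a,1]}(0)}=\rho_{1/a}$.

**Lemma 2.5.** *With $K$ depending only on $E_1$,*

$$g_E(z)\le K\operatorname{dist}(z,E)^{1/2},\qquad g_E(0)\ge\sqrt a/K.\tag{8}$$

*If $E_1=\{|z+1|\le t\}$ with $0<t\le\frac12$, then, with an absolute constant $K$,*

$$g_E(0)\ge\Big(1-\frac{K}{\log(1/t)}\Big)g_{[a,1]}(0).\tag{9}$$

*Proof.* Every point of $E$ lies on a segment in $E$ whose length is bounded below. Comparison with the explicit Green function of that segment gives the first bound.

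Let $g_0$ be the Green function for $[0,1]\cup E_1$. Near the origin, $g_0(\zeta^2)$ is positive and harmonic in an upper half-disc and vanishes on its diameter. Hopf's lemma gives $g_0(-a)\ge\sqrt a/K$ for small $a$. Harnack's inequality in the disc $|z+a|<2a$ then gives $g_E(0)\ge g_E(-a)/3\ge g_0(-a)/3$. The remaining values of $a$ follow because $g_E(0)$ is nondecreasing in $a$.

For (9), let $\mathcal G(z,\zeta)$ be the Green function of the complement of $[a,1]$ in the Riemann sphere. The function $g_{[a,1]}-g_E$ is bounded and harmonic off $E$. It vanishes on $[a,1]$ and is at most $K$ on $E_1$. Comparison with the disc $|z+1|<1$ shows that $\mathcal G(\cdot,-1)\ge\log(1/t)$ on $E_1$. Hence

$$g_{[a,1]}(0)-g_E(0)\le K\,\mathcal G(0,-1)/\log(1/t).$$

By symmetry and Harnack's inequality in the complement of $[0,1]$, we have $\mathcal G(0,-1)=\mathcal G(-1,0)\le K\mathcal G(\infty,0)=Kg_{[a,1]}(0)$. $\square$

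We also use the slit case of Beurling's estimate [6, Section III.9]. If a domain $D$ contains $0$ and omits $[a,t]$, then the harmonic measure at $0$ of $\partial D\cap\{|z|\ge t\}$ is at most $K\sqrt{a/t}$.

**Theorem 2.6.** *Let $E$ be as in (7). Suppose that $\sigma(T)\subset E$ and*

$$\|X(z)\|\le\Gamma q(z)^3\quad(z\notin E),\qquad q(z)=1+\frac{|z|}{\operatorname{dist}(z,E)}.\tag{10}$$

*For every $\eta\in(0,1)$ there is a $K$, depending only on $\eta$, $\Gamma$ and $E_1$, such that $\tau_k<1$ implies*

$$\frac{\|r_k\|}{\|r_0\|}\le\frac{K}{1-\sqrt{\tau_k}}\;e^{-(1-\eta)k\,g_E(0)}.$$

*Proof.* For $0<\phi\le\frac12$, let

$$E_\phi=\{z:\operatorname{dist}(z,E)\le\phi\,a^{1/24}|z|^{23/24}\}.$$

This set is compact, contains $E$ in its interior and omits $0$. It lies in a disc that depends only on $E_1$. Let $D$ be the component containing $0$ of its complement in the sphere, and let $\omega$ be harmonic measure for $D$ at $0$. Beurling's estimate for $a\le t\le1$ and the boundedness of $\partial D$ give

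$$\int(|z|/a)^\beta\,d\omega\le K_\beta\qquad(0\le\beta<\tfrac12).\tag{11}$$

On $\partial D$, equality holds in the definition of $E_\phi$. Thus $q(z)=1+\phi^{-1}(|z|/a)^{1/24}$ there. By (4), (10) and (8), on $\partial D$ we have

$$\log|\Theta(z)|\le K\phi^{-6}\big(1+(|z|/a)^{1/4}\big),\qquad g_E(z)\le K\sqrt{\phi a}\,(|z|/a)^{23/48}.$$

The function $\log|\Theta|+kg_E$ is subharmonic off $E$. This includes the point at infinity, since $\Theta=O(z^{-k-1})$. Therefore (11) gives

$$\log|\Theta(0)|+kg_E(0)\le K\phi^{-6}+Kk\sqrt{\phi a},$$

with $K$ independent of $\phi$, $a$ and $k$. By (8), we can fix $\phi$, independently of $a$, so that $K\sqrt{\phi a}\le\eta\,g_E(0)$. The first inequality in (4) completes the proof. $\square$

Every self-adjoint $T$ with spectrum in $E$ satisfies (10) with $\Gamma=1$. The theorem thus also covers symmetric positive definite preconditioned matrices.

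## 3 Inexact block preconditioners for stabilized saddle point matrices

From now on we assume that

$$\kappa^{-1}M\preceq S\preceq M,\qquad\kappa\ge2,\tag{12}$$

and write $a=1/\kappa$ and $\rho=\rho_\kappa$. The upper bound is a scaling of $M$. It holds for the choice $M=\alpha I+C$, $\alpha>\lambda_{\max}(B^TA^{-1}B)$, of [1, Theorem 2.13].

Unless stated otherwise, FGMRES and (3) use the natural residual norm, $\|(f;h)\|^2=f^TA^{-1}f+h^TM^{-1}h$. Scaling by $\operatorname{diag}(A,M)^{-1/2}$ on both sides, we may then assume that $A=I$, $M=I$ and that the norm is Euclidean. After this scaling, $S=C+B^TB$ has spectrum in $[a,1]$ and $\|B\|\le1$.

**Theorem 3.1.** *Assume (12), let $s=\pm1$, and let $\tau_k<1$. For $\mathcal P_{BGGS}$ and $\mathcal P_{FGGS}$, and every $\eta\in(0,1)$,*

$$\frac{\|r_k\|}{\|r_0\|}\le\frac{K_\eta}{1-\sqrt{\tau_k}}\;\rho^{(1-\eta)k},\tag{13}$$

*where $K_\eta$ depends only on $\eta$. For $\mathcal P_{GJ}$ the same bound holds with $K_\eta$ and $1-\eta$ replaced by absolute positive constants. Both subsystems may be solved inexactly.*

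*Proof.* Multiplying $\mathcal A$ by $s$, with $r_0$ fixed, changes neither the residual norms nor the $\delta_j$. It therefore suffices to verify (10) for $sT$, and $X$ now refers to this matrix.

*The triangular preconditioners.* For $\mathcal P_{BGGS}$,

$$sT=\begin{pmatrix}sI&0\\-sB^T&S\end{pmatrix}.$$

Let $E\supset[a,1]\cup\{s\}$. The diagonal blocks of $z(sT-zI)^{-1}$ have norm at most $q-1$. Since $|s-z|^{-1}\le1+|z|/|s-z|\le q$, the off-diagonal block has norm at most $q(q-1)$. Hence $\|X\|\le q^2$.

For $\mathcal P=\mathcal P_{FGGS}$,

$$s\mathcal P^{-1}\mathcal A=\begin{pmatrix}sI&sB\\0&S\end{pmatrix},\qquad\|\mathcal P\|\,\|\mathcal P^{-1}\|\le4 .$$

The same estimate and a similarity transformation give $\|X\|\le4q^2$.

If $s=1$, apply Theorem 2.6 with $E_1=\emptyset$. If $s=-1$, apply it with $\eta/2$ in place of $\eta$ and with $E_1$ a disc about $-1$. By (9), the radius can be chosen, depending only on $\eta$, so that $g_E(0)\ge(1-\eta/2)\log(1/\rho)$. This proves (13).

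*The diagonal preconditioner.* Here

$$sT=\begin{pmatrix}sI&B\\-sB^T&C\end{pmatrix}.$$

Put $E_1=\{|z|\le1,\ \operatorname{Re}z\ge\frac12\}$ if $s=1$, and $E_1=[-2,-1]$ if $s=-1$. Let $E=[a/2,1]\cup E_1$. For $z\notin E$, the Schur complement of $sT-zI$ is

$$\Sigma=C-zI+\frac{s}{s-z}B^TB .$$

For a unit vector $y$, set $\gamma=y^*Cy$ and $\mu=y^*Sy$, so that $0\le\gamma\le\mu$ and $a\le\mu\le1$. Then

$$(s-z)\,y^*\Sigma y=z^2-(s+\gamma)z+s\mu .$$

We claim that both roots of this quadratic lie in $E$, and at least one lies in $E_1$.

- If $s=-1$, the quadratic is positive at $-2$ and nonpositive at $-1$. One root is thus in $[-2,-1]$. The product of the roots is $-\mu$, so the other is in $[a/2,1]$.
- If $s=1$, the roots have sum $1+\gamma$ and product $\mu$, so nonreal roots lie in $E_1$. The quadratic is nonnegative at $1$, so real roots lie in $[a,1]$, and the larger one is at least $\frac12$.

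With $d=\operatorname{dist}(z,E)$ and $d_1=\operatorname{dist}(z,E_1)$, it follows that $\|\Sigma^{-1}\|\le|s-z|/(dd_1)$. Each block of $(sT-zI)^{-1}$ is bounded by one of

$$\|\Sigma^{-1}\|,\qquad\frac{\|\Sigma^{-1}\|}{|s-z|},\qquad\frac1{|s-z|}+\frac{\|\Sigma^{-1}\|}{|s-z|^2}.$$

We have $|z|\le qd$ and $d_1\le|s-z|\le1+|z|\le5qd_1$. The last inequality is seen by treating $|z|\le\frac14$ and $|z|>\frac14$ separately. Hence $\|X\|\le Kq^3$. The result follows from Theorem 2.6, (8) and $\log(1/\rho)\le K\sqrt a$. $\square$

**Remark 3.2.** Suppose that each subsystem is solved to a tolerance $\delta<1$ relative to its own right-hand side, in the corresponding block norm. Then $\|B\|\le1$ gives $\delta_j\le3\delta$. Also, the natural inner product may be replaced by an equivalent one. This only multiplies $\Gamma$ by the ratio of the equivalence constants.

**Remark 3.3.** For the unscaled system with the Euclidean inner product, the proof for $\mathcal P_{BGGS}$ gives (10) with $\Gamma=\operatorname{cond}(M)^{1/2}(1+\|A^{-1}B\|)$.

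Take the stabilized Stokes problem of [1, Example 4.1], with the constant pressure removed. Let $M=\alpha I+C$ satisfy (12), with $\alpha$ proportional to $h^2$. Then $\kappa$ and $\operatorname{cond}(M)$ are bounded independently of $h$ [5], and

$$\|A^{-1}B\|\le\|A^{-1/2}\|\,\|M^{1/2}\|=O(h^{-1}\cdot h)=O(1).$$

Thus (13) is mesh-independent for ordinary Euclidean FGMRES, provided the inner residuals are measured as in (3).

## 4 Lower bounds and the square-root law

In the examples below $A$ and $M$ are identity matrices, so the natural and Euclidean norms coincide. Only the solve with $A$ is inexact.

Let $\ell\ge2$, and let $\mathbf 1\in\mathbb R^\ell$ be the vector of ones. Let $L$ be the $\ell\times\ell$ tridiagonal matrix with diagonal $(1,2,\dots,2,1)$ and off-diagonal entries $-1$.

**Lemma 4.1.** *For $0<a<b\le1$, the matrix $J=aI+\frac{b-a}4L$ has spectrum in $[a,b]$, and $J\mathbf 1=a\mathbf 1$. The vector $y=J^{-1}e_\ell$ has positive increasing entries, with $y_\ell\ge1$ and $y_1\ge\rho_{b/a}^{\,\ell}\,y_\ell$.*

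*Proof.* We have $0\preceq L\preceq4I$ and $L\mathbf 1=0$. In particular, $y_\ell=e_\ell^TJ^{-1}e_\ell\ge1$. The first $\ell-1$ equations of $Jy=e_\ell$ show that $y_j$ is proportional to $\cosh((j-\frac12)t)$, where $\cosh t=(b+a)/(b-a)$. Since $e^{-t}=\rho_{b/a}$, the claims follow. $\square$

**Theorem 4.2.** *Let $\kappa\ge2$ and $0<\delta<1$. If $s=1$, assume also that $\delta\ge3\kappa^{-1/2}$. Put $\ell=\lceil(1+1/\kappa)\delta^{-2}\rceil+1$. For each preconditioner in (2), there are a system satisfying (12), an initial residual, and inner solves with all $\delta_j\le\delta$, such that FGMRES breaks down at step $\ell+1$ with*

$$\tau_{\ell+1}\le1+\frac9\kappa,\qquad\frac{\|r_{\ell+1}\|}{\|r_0\|}\ge\frac{\rho^{\,\ell}}{18\,\kappa^2\sqrt\ell}.$$

*Proof.* Take $J$ from Lemma 4.1 with $b=1$. Put $D=\operatorname{diag}(J,a)$ and $\beta=1-sa$. Define $\theta\in(0,\pi/2)$ by

$$\sin^2\theta=a\quad(s=1),\qquad \beta\Big(1-\frac a{2\ell}\Big)\cos^2\theta=1\quad(s=-1).$$

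The second equation is solvable because $(1+a)(1-a/(2\ell))>1$. In both cases $\cos^2\theta\ge\frac12$. The unit vector $x=(\ell^{-1/2}\cos\theta\,\mathbf 1;\ \sin\theta)$ satisfies $Dx=ax$.

*The system.* Use $\operatorname{span}\{x\}$ and $x^\perp$ as the two blocks of $\mathbb R^{\ell+1}$. Take $A=1$, $B=0$, $C=D|_{x^\perp}$ and $M=I$. Then (12) holds, the three preconditioners coincide, and

$$sT=D+s\beta xx^T .$$

*The inner errors.* Define $\varphi\in\mathbb R^{\ell+1}$ by

$$\varphi_j=-\beta x_j\ \ (j<\ell),\qquad\varphi_\ell=-\Big(1-\frac a2\Big)\beta x_\ell,\qquad\varphi_{\ell+1}=\frac{\beta(1-\frac a{2\ell})\cos^2\theta-1}{\sin\theta}.$$

Then $x^T\varphi=-1$. Let the inner solver return $z$ with $\mathcal Pz=v+x\varphi^Tv$. Its residual lies in the first block. With $\psi=\beta x+\varphi$, we obtain

$$s\mathcal Az=Hv,\qquad H=(D+s\beta xx^T)(I+x\varphi^T)=D+sx\psi^T.$$

Only the last two entries of $\psi$ can be nonzero, and $\psi_\ell=\frac a2\beta x_\ell>0$. Thus $H$ is upper Hessenberg with nonzero subdiagonal entries. For $r_0=e_1$, it follows that $v_j=\pm e_j$ and $\delta_j=|\varphi_j|$ for $j\le\ell+1$.

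*The tolerances.* If $s=1$, then $|\varphi_j|\le\ell^{-1/2}\le\delta$ for $j\le\ell$, and $|\varphi_{\ell+1}|\le3\sqrt a\le\delta$. If $s=-1$, then $\varphi_{\ell+1}=0$, $\varphi_j^2\le(1+a)/(\ell-a/2)\le\delta^2$ and $\|\varphi\|^2\le1+a$. In both cases $\tau_{\ell+1}\le1+9a$.

*The residual.* Let $w=D^{-1}\psi$. Then $w^Tx=(\beta-1)/a=-s$, so $w^TH=0$. Every $\mathcal Az_j$ is therefore orthogonal to $w$, and $\|r_{\ell+1}\|\ge|w_1|/\|w\|$. Lemma 4.1 gives $w_1\ge\psi_\ell\rho^\ell\ge a\rho^\ell/(6\sqrt\ell)$, while $\|w\|\le\kappa\|\psi\|\le3\kappa$. The process stops at step $\ell+1$ because the space is exhausted. $\square$

Letting $\kappa\to\infty$ shows that the constant $1$ in the condition $\tau_k<1$ cannot be increased.

For $\mathcal P_{BGGS}$, the choice $B=0$ is only a convenience. We may write $D|_{x^\perp}=C+B_0^TB_0$ in any way with $C\succeq0$, enlarge the first block, and take $B=(0;B_0)$. The original space is invariant under $T$, and the run is unchanged.

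The inner errors in Theorem 4.2 were chosen freely. The next result shows that PCG itself produces the same barrier, in the form of arbitrarily long stagnation.

**Theorem 4.3.** *Let $\kappa\ge4$, $2\le\ell\le\kappa$, $k\ge\ell$ and $s=\pm1$. There are a system satisfying (12), with $B$ of full column rank and $C\ne0$, an initial residual, and a fixed symmetric positive definite preconditioner for $A$, with the following property. If $\mathcal P_{BGGS}$ is applied with an exact solve for $M$ and one PCG step from zero for $A$, then*

$$\delta_j\le\frac{1+\ell/\kappa}{\sqrt\ell}\quad(j\le k),\qquad\frac{\|r_k\|}{\|r_0\|}\ge\frac{\rho^{\,\ell}}{4\sqrt\ell}.$$

*Proof.* Take $J$ from Lemma 4.1 with $b=1-a$. Put $u=\mathbf 1/\sqrt\ell$ and $H=J-a\mathbf 1e_\ell^T$. This matrix is upper Hessenberg with nonzero subdiagonal entries. With respect to $\mathbb R^\ell=\operatorname{span}\{u\}\oplus u^\perp$,

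$$H=\begin{pmatrix}0&f^T\\0&J|_{u^\perp}\end{pmatrix},\qquad f=-a\sqrt\ell\,(I-uu^T)e_\ell,\qquad\|f\|^2<a^2\ell\le a .$$

The vector $w=J^{-1}e_\ell$ satisfies $w^T\mathbf 1=1/a$, and hence $w^TH=0$. Since $\frac{d}{d\kappa}\log\rho_\kappa=\frac1{\sqrt\kappa(\kappa-1)}$ and $\ell\le\kappa$, we have $(\rho_{\kappa-1}/\rho)^\ell\ge e^{-2/\sqrt3}>\frac14$. Lemma 4.1 then gives

$$\frac{w_1}{\|w\|}\ge\frac{\rho_{\kappa-1}^{\,\ell}}{\sqrt\ell}>\frac{\rho^\ell}{4\sqrt\ell}.\tag{14}$$

*The system.* Let $J'$ be a $k\times k$ diagonal matrix with distinct entries in $[a,1-a]$. On $Y=u^\perp\oplus\mathbb R^k$ put $S_0=J|_{u^\perp}\oplus J'$, and extend $f$ by zero. Take $\mathbb R\oplus Y$ as the first block and $Y$ as the second, with

$$A=I,\qquad M=I,\qquad By=\big(f^Ty;\ (S_0/2)^{1/2}y\big),\qquad C=S_0/2 .$$

Then $S=S_0+ff^T$ satisfies (12).

*A limiting inner solver.* Let $\Pi_t=\operatorname{diag}(t,I)$ on $\mathbb R\oplus Y$. First replace $A^{-1}$ by $\Pi_0$. For $v=((\xi;0);y)$, the right-hand side of the solve with $A$ is

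$$p=\big(\xi-sf^Ty;\ -s(S_0/2)^{1/2}y\big).$$

The inner residual is $|\xi-sf^Ty|$, and $\mathcal Az=s((f^Ty;0);S_0y)$. Identifying $\xi$ with $\xi u$, we see that the map $v\mapsto\mathcal Az$ is $s(H\oplus J')$ on $\mathbb R^\ell\oplus\mathbb R^k$.

Take $r_0=e_1\oplus\nu(1,\dots,1)^T$ with $\nu>0$. Its minimal polynomial vanishes at $0$ and at the $k$ entries of $J'$. Hence the process does not stop in the first $k$ steps. As $\nu\to0$, the vectors $v_1,\dots,v_\ell$ tend to $\pm e_1,\dots,\pm e_\ell$. The later vectors are orthogonal to them, so their components in $\mathbb R^\ell$ tend to zero. For small $\nu$, every $v_j$ with $j\le k$ therefore has $y\ne0$ and $\delta_j<\ell^{-1/2}+a\sqrt\ell$. Every $\mathcal Az_j$ is orthogonal to $w$, so by (14) the claimed residual bound also holds strictly. Fix such a $\nu$.

*Passage to PCG.* For $t>0$, one PCG step with preconditioner $\Pi_t^{-1}$ maps $p$ to

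$$\frac{p^T\Pi_tp}{\|\Pi_tp\|^2}\,\Pi_tp .$$

Wherever $\Pi_0p\ne0$, this expression is jointly continuous in $(p,t)$ at $t=0$ and equals $\Pi_0p$ there. That condition holds at all $k$ steps because $y\ne0$. The first $k$ steps thus depend continuously on $t$, and the strict inequalities persist for small $t>0$. $\square$

We can now answer the question of Section 1. Fix a preconditioner in (2) and a sign $s$. Define the accuracy guaranteed by the tolerance $\delta$ as

$$\varepsilon_*(\delta,\kappa)=\inf_k\,\sup\frac{\|r_k\|}{\|r_0\|}.$$

The supremum is over all systems satisfying (12), all initial residuals, and all inner solves with $\delta_j\le\delta$. Let $\delta_*(\varepsilon,\kappa)$ be the supremum of the $\delta\in(0,1)$ with $\varepsilon_*(\delta,\kappa)\le\varepsilon$. Finally, let $k_\varepsilon=\log\varepsilon/\log\rho$ be the Chebyshev iteration count.

**Corollary 4.4.** *Let $\mathcal P$ be $\mathcal P_{BGGS}$ or $\mathcal P_{FGGS}$, and let $\kappa\ge2$.*

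1. *For $\delta,\eta\in(0,1)$,*
$$K^{-1}\kappa^{-2}\,\delta\,\rho^{(1+1/\kappa)/\delta^2}\le\varepsilon_*(\delta,\kappa)\le K_\eta\,\rho^{(1-\eta)/\delta^2},\tag{15}$$
*where $K$ is absolute. For $s=1$, the lower bound is asserted only when $\delta\ge3\kappa^{-1/2}$.*
2. *Let $\kappa\to\infty$ and $\log(1/\varepsilon)/\log\kappa\to\infty$. If $s=1$, assume also that $\log(1/\varepsilon)=o(\sqrt\kappa)$. Then*
$$\delta_*(\varepsilon,\kappa)\sim k_\varepsilon^{-1/2}\sim\kappa^{-1/4}\sqrt{\frac2{\log(1/\varepsilon)}}.\tag{16}$$

*For $\mathcal P_{GJ}$, (15) holds with $K_\eta$ and $1-\eta$ replaced by absolute positive constants, and (16) holds up to absolute constant factors.*

*Proof.* The lower bound in (15) is Theorem 4.2, since $\ell\le(1+a)\delta^{-2}+2$ and $\rho\ge\rho_2$. For the upper bound, use Theorem 3.1 with $\eta/2$ and $k=\lfloor(1-\eta/2)\delta^{-2}\rfloor$.

For (16), fix $t\in(0,1)$. If $\delta^{-2}=(1+t)k_\varepsilon$, choose $\eta$ with $(1-\eta)(1+t)>1$. Then eventually $\varepsilon_*\le K_\eta\varepsilon^{(1-\eta)(1+t)}\le\varepsilon$.

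Now let $\delta^{-2}=(1-t)k_\varepsilon$. Since $k_\varepsilon\le\frac12\sqrt\kappa\log(1/\varepsilon)$, the lower bound in (15) eventually applies for either sign. It gives

$$\varepsilon_*\ge K^{-1}\kappa^{-2}k_\varepsilon^{-1/2}\,\varepsilon^{(1+1/\kappa)(1-t)},$$

which eventually exceeds $\varepsilon$. As $\varepsilon_*$ is nondecreasing in $\delta$, (16) follows. The argument for $\mathcal P_{GJ}$ is the same, with the exponent from Theorem 3.1. $\square$

**Remark 4.5.** Restarting removes the barrier. Restart after every $\lfloor\delta^{-2}/2\rfloor$ steps, so that $\tau\le\frac12$ in each cycle. If $\delta\le c_\eta\kappa^{-1/4}$ with $c_\eta$ small enough, the constant in (13) is absorbed by one cycle. The restarted method with a triangular preconditioner then converges to any accuracy at the rate $\rho^{1-2\eta}$. For $s=-1$, Theorem 4.2 shows that the unrestarted method has no such guarantee for any fixed $\delta>0$.

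## 5 Conclusions

The effect of inner iterations on FGMRES is controlled by the single number $\sum\delta_j^2$. While it stays below one, the method cannot break down and keeps the rate of the resolvent bound for the exact preconditioner. For the block preconditioners (2), the resulting estimates are uniform in the condition number and cover both signs of the $(2,2)$-block. They provide a convergence theory for the inexact variants proposed in [1].

Just above one, the method can break down. With PCG as the inner solver, it can stagnate for arbitrarily long after about $\delta^{-2}$ steps. In the regimes of Corollary 4.4, the best fixed inner tolerance for a triangular preconditioner is asymptotically the inverse square root of the outer iteration count.

These are worst-case results in exact arithmetic, and the constants $K_\eta$ have not been optimized. We have not determined the sharp constant in (16) for the block diagonal preconditioner. For fixed $\kappa$, a factor $1+1/\kappa$ also remains between the exponents in (15).
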